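# Iterated SVD versus a Single SVD: Sharp Bounds for the EYS Initialization of Deep Symmetric Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Eckart-Young-Schmidt (EYS) initialization of Brivio and Franco builds a deep symmetric autoencoder by alternating singular value decompositions with a bilipschitz activation. We ask how much this procedure can gain, or lose, against Proper Orthogonal Decomposition (POD), which needs a single decomposition. Let $l$ be the depth, $m$ the latent dimension and $\kappa$ the bilipschitz distortion of the activation. For every data distribution, the EYS error is at most $\kappa^{2(l-1)}$ times the error of POD with $m$ modes. It is also at least an explicit, dimension-free multiple of the error of POD with $\gamma^{l-1}m$ modes, for any $\gamma$ larger than the Kantorovich constant $K=(\kappa+1)^2/4\kappa$. For LeakyReLU activations, we prove that the factor $\kappa^{2(l-1)}$ is optimal and that the compression rate $\log K$ per layer is asymptotically optimal, both as $\kappa\to1$ and as $\kappa\to\infty$. We also locate, within one unit, the smallest latent dimension at which EYS can reconstruct exactly a dataset that POD cannot.

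## 1. Introduction

Deep autoencoders are used in model order reduction when linear methods such as POD need too many modes. Still, linear methods are a convenient way to initialize them. The EYS initialization of Brivio and Franco [1] projects the data onto their leading principal components, applies the activation, and repeats. The outcome is a nonlinear autoencoder obtained without training. It is natural to ask whether this autoencoder already escapes the limitations of POD, and whether it is even guaranteed to match it.

**Existing literature.** Symmetric autoencoders with mutually inverse activations and biorthogonal weights are due to Otto et al. [2]. The orthogonal class and the EYS initialization are studied in [1], which is the closest work to ours. Its error bounds involve the covariance spectra of all hidden layers, so they are available only after the network has been built. Its only lower bound in terms of the data alone is the POD error at the *first hidden* dimension, which does not see the bottleneck.

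Layerwise principal component initializations were investigated experimentally in [3, 4], while [5] initializes an autoencoder so that it reproduces POD exactly. Theoretical work on related questions covers pretraining of linear networks [6], rank preservation in random normalized networks [7], shallow autoencoders on a spiked model [8], and autoencoders that use one map for both encoding and decoding [9]. We know of no earlier distribution-free comparison between the EYS error and the POD error at, or near, the latent dimension.

**Our contribution.** We bound the EYS error from both sides using only the spectrum of the data (Theorem 3.1). The key fact is that EYS feeds every activation with uncorrelated variables. On such inputs, an activation of sharpness $\angle=\kappa-1$ can multiply the effective number of modes by at most
$$K=1+\frac{\angle^2}{4(1+\angle)}.$$
We then construct examples showing that the bounds are sharp (Theorems 4.1–4.3). The main difficulty is to find a single dataset on which nearly maximal compression occurs at every layer.

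The rank form of our one-layer estimate can be obtained from two classical ideas, the Kantorovich inequality [10] and the trace argument for the rank of a perturbed identity matrix (see [11]). We need a version for spectral tails that can be iterated. It concerns columnwise relative perturbations, as in [12], and avoids any dependence on the dimension by dilating the index. The examples borrow from product codes [13], Paley's use of quadratic residues [14] and bent functions [15].

**Work organization.** Section 2 fixes the setting. Section 3 proves the comparison with POD, and Section 4 addresses its optimality. Section 5 evaluates the bounds for the architectures of [1]. The finite-field computations are collected in the Appendix.

## 2. Mathematical backbone and notation

### 2.1. Notation

**Random vectors.** All random vectors are square integrable, and scalar variables carry the $L^2$ inner product and norm. We write $\lambda_1\ge\lambda_2\ge\dots$ for the eigenvalues of the covariance matrix $\boldsymbol\Sigma[\mathbf x]$, padded with zeros, and $\operatorname{rk}(\mathbf x)$ for its rank. The nonzero eigenvalues are also those of the *snapshot operator*
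$$\mathcal S[\mathbf x]:=\sum_i (x_i-\mathbb Ex_i)\otimes(x_i-\mathbb Ex_i),\qquad (x\otimes x)\,y:=\langle x,y\rangle x .$$

**POD errors.** For an integer $n\ge0$, let $\tau_n(\mathbf x):=\sum_{i>n}\lambda_i$. By the Eckart-Young-Schmidt theorem, this is the least mean squared distance from $\mathbf x$ to an $n$-dimensional affine subspace [1, Theorem 2.2]. We extend it to real $t\ge0$ by linear interpolation, so that
$$\tau_t(\mathbf x)=\min\Big\{\sum_i\lambda_i(1-p_i)\;:\;0\le p_i\le1,\ \sum_ip_i\le t\Big\}.\tag{1}$$
In particular, $\tau_t(\mathbf x)=0$ if and only if $t\ge\operatorname{rk}(\mathbf x)$.

**Activations.** The map $\rho:\mathbb R\to\mathbb R$ is bilipschitz, is not affine, and acts componentwise. With $L:=\operatorname{Lip}(\rho)$ and $\eta:=1/\operatorname{Lip}(\rho^{-1})$, we set
$$\kappa:=\frac L\eta,\qquad s:=\frac{\kappa-1}{\kappa+1}\in(0,1),\qquad K:=\frac1{1-s^2}=\frac{(\kappa+1)^2}{4\kappa}.$$
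The sharpness introduced in [1] is $\angle(\rho)=\kappa-1$.

### 2.2. The EYS initialization

Fix a depth $l\ge2$ and a skeleton $n_0>n_1\ge\dots\ge n_l=:m\ge1$. A *symmetric orthogonal autoencoder* $\boldsymbol\Psi$ consists of matrices $\mathbf V_j\in\mathbb R^{n_{j-1}\times n_j}$ with orthonormal columns and of biases $\mathbf b_j\in\mathbb R^{n_{j-1}}$. Its layers are
$$e_j(\mathbf h)=\rho(\mathbf V_j^\top(\mathbf h-\mathbf b_j)),\qquad d_j(\mathbf h)=\mathbf V_j\rho^{-1}(\mathbf h)+\mathbf b_j ,$$
and its error on a random vector $\mathbf u$ in $\mathbb R^{n_0}$ is
$$\operatorname{err}(\boldsymbol\Psi):=\mathbb E\|\mathbf u-(d_1\circ\dots\circ d_l\circ e_l\circ\dots\circ e_1)(\mathbf u)\|^2 .$$

Set $\mathbf x_0:=\mathbf u$, $\mathbf z_j:=\mathbf V_j^\top(\mathbf x_{j-1}-\mathbf b_j)$ and $\mathbf x_j:=\rho(\mathbf z_j)$. We call $\boldsymbol\Psi$ an *EYS autoencoder* for $\mathbf u$ if, for all $j$, one has $\mathbf b_j=\mathbb E\mathbf x_{j-1}$ and the columns of $\mathbf V_j$ are eigenvectors of $\boldsymbol\Sigma[\mathbf x_{j-1}]$ for its $n_j$ largest eigenvalues. As in [1, Corollary 4.1], the eigenvectors are not otherwise prescribed. When $\mathbf u$ follows the empirical law of a training set, this is Algorithm 1 of [1].

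In an EYS autoencoder, the components of each $\mathbf z_j$ are centered and uncorrelated, and
$$\tau_{n_j}(\mathbf x_{j-1})+\tau_t(\mathbf z_j)=\tau_{\min\{t,n_j\}}(\mathbf x_{j-1})\qquad\forall t\ge0.\tag{2}$$

**Theorem 2.1 (Brivio and Franco).** *Every EYS autoencoder satisfies*
$$\sum_{k=0}^{l-1}L^{-2k}\,\tau_{n_{k+1}}(\mathbf x_k)\le\operatorname{err}(\boldsymbol\Psi)\le\sum_{k=0}^{l-1}\eta^{-2k}\,\tau_{n_{k+1}}(\mathbf x_k).$$

*Proof.* This is [1, Theorem 4.1], with each projection error evaluated by [1, Theorem 2.2]. ∎

The next lemma lets us recognize EYS autoencoders without writing down their weights.

**Lemma 2.1.** *Let $\mathbf z$ have centered, nonzero, pairwise orthogonal components, and suppose that $\mathcal S[\mathbf z]=\mathcal S[\mathbf x]$. Then $\mathbf z=\mathbf V^\top(\mathbf x-\mathbb E\mathbf x)$, where the columns of $\mathbf V$ are orthonormal eigenvectors of $\boldsymbol\Sigma[\mathbf x]$ accounting for all its nonzero eigenvalues.*

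*Proof.* Assume that $\mathbf x$ is centered and set $\mathbf v_i:=\mathbb E[\mathbf xz_i]/\|z_i\|^2$. Then $\mathbf v_i^\top\mathbf x=\mathcal S[\mathbf x]z_i/\|z_i\|^2=z_i$. It follows that $\mathbf v_i^\top\mathbf v_k=\delta_{ik}$ and $\boldsymbol\Sigma[\mathbf x]\mathbf v_i=\mathbb E[\mathbf xz_i]=\|z_i\|^2\mathbf v_i$. The number of components of $\mathbf z$ is the rank of $\mathcal S[\mathbf z]$, which equals $\operatorname{rk}(\mathbf x)$. ∎

## 3. Comparison with POD

We start with the effect of one activation on uncorrelated variables. For real $\gamma>K$, and for integers $m$ with $s^2(m+1)<1$, define
$$\theta(\gamma):=\frac{\gamma-K}{\kappa\gamma(\gamma-1)},\qquad \theta_m:=\left(\frac{1-s\sqrt{m+1}}{1+s}\right)^2 .$$
Both numbers lie in $(0,1)$.

**Lemma 3.1.** *Let $\mathbf z$ have centered, uncorrelated components, and let $m\ge1$ be an integer. Then:*

*(i) $\tau_m(\rho(\mathbf z))\le L^2\tau_m(\mathbf z)$;*

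*(ii) $\tau_t(\rho(\mathbf z))\ge L^2\theta(\gamma)\,\tau_{\gamma t}(\mathbf z)$ for all $t\ge0$ and $\gamma>K$;*

*(iii) $\tau_m(\rho(\mathbf z))\ge L^2\theta_m\,\tau_m(\mathbf z)$ whenever $s^2(m+1)<1$.*

*Proof.* Discard the zero components and order the others so that $\lambda_i=\|z_i\|^2$ is nonincreasing.

*(i)* Keep the first $m$ components of $\rho(\mathbf z)$ and replace the others by their means. The resulting error is $\sum_{i>m}\operatorname{Var}\rho(z_i)\le L^2\sum_{i>m}\lambda_i$.

*(ii)* We may assume that $\rho$ is increasing. Let $c:=(L+\eta)/2=L/(1+s)$. The map $x\mapsto\rho(x)/c-x$ is $s$-Lipschitz, so it multiplies variances by at most $s^2$. Hence
$$y_i:=\frac{\rho(z_i)-\mathbb E\rho(z_i)}c\quad\text{satisfies}\quad\|y_i-z_i\|\le s\|z_i\|.\tag{3}$$
Let $\xi_1,\xi_2,\dots$ be orthonormal eigenfunctions for the nonzero eigenvalues of $\mathcal S[\mathbf y]$, in nonincreasing order, and put
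$$P:=\sum_k\min\{1,(t-k+1)_+\}\,\xi_k\otimes\xi_k,\qquad |x|_*:=\langle x,(I-P)x\rangle^{1/2}.$$
Then $|\cdot|_*$ is a seminorm dominated by $\|\cdot\|$, and $\tau_t(\mathbf y)=\sum_i|y_i|_*^2$.

The numbers $p_i:=\langle z_i,Pz_i\rangle/\lambda_i$ lie in $[0,1]$. Since the $z_i$ are orthogonal, $\sum_ip_i\le\operatorname{Tr}P\le t$. By (3) and the triangle inequality,
$$|y_i|_*\ge\sqrt{\lambda_i}\,\big(\sqrt{1-p_i}-s\big).$$
Set $C:=1/\gamma-s^2/(\gamma-1)=(1+s)^2\theta(\gamma)$, so that $s^2/(1-1/\gamma)+\gamma C=1$. For $0\le p\le1/\gamma$, the Cauchy-Schwarz inequality gives
$$s+\sqrt{C(1-\gamma p)}=\frac s{\sqrt{1-1/\gamma}}\sqrt{1-1/\gamma}+\sqrt{\gamma C}\sqrt{1/\gamma-p}\le\sqrt{1-p}.$$
Therefore $|y_i|_*^2\ge C\lambda_i(1-\min\{1,\gamma p_i\})$ for every $i$. Summing and using (1), we obtain $\tau_t(\mathbf y)\ge C\tau_{\gamma t}(\mathbf z)$. Multiplying by $c^2$ proves the claim.

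*(iii)* Choose $\gamma$ with $1-1/\gamma=s/\sqrt{m+1}$. The hypothesis gives $\gamma>K$ and $\gamma m<m+1$. By linear interpolation, $\tau_{\gamma m}(\mathbf z)\ge(m+1-\gamma m)\tau_m(\mathbf z)$. The claim follows from (ii), because
$$C\,(m+1-\gamma m)=\gamma C\cdot\Big(\frac{m+1}\gamma-m\Big)=\big(1-s\sqrt{m+1}\big)^2.\qquad∎$$

Since $t$ is allowed to be real, the lemma can be iterated without rounding losses. This gives the main estimate.

**Theorem 3.1.** *Let $\boldsymbol\Psi$ be any EYS autoencoder for $\mathbf u$, with depth $l$ and latent dimension $m$. For every $\gamma>K$,*
$$\theta(\gamma)^{l-1}\,\tau_{\gamma^{l-1}m}(\mathbf u)\;\le\;\operatorname{err}(\boldsymbol\Psi)\;\le\;\kappa^{2(l-1)}\,\tau_m(\mathbf u).\tag{4}$$
*If $s^2(m+1)<1$, then also*
$$\operatorname{err}(\boldsymbol\Psi)\ge\theta_m^{\,l-1}\,\tau_m(\mathbf u).\tag{5}$$

*Proof.* Set $A_{l-1}=B_{l-1}:=\tau_m(\mathbf x_{l-1})$ and, for $k=l-2,\dots,0$,
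$$A_k:=\tau_{n_{k+1}}(\mathbf x_k)+L^{-2}A_{k+1},\qquad B_k:=\tau_{n_{k+1}}(\mathbf x_k)+\eta^{-2}B_{k+1}.$$
Theorem 2.1 reads $A_0\le\operatorname{err}(\boldsymbol\Psi)\le B_0$.

Suppose that $A_{k+1}\ge a\,\tau_t(\mathbf x_{k+1})$ with $0<a\le1$. Lemma 3.1(ii) and (2) give
$$A_k\ge\tau_{n_{k+1}}(\mathbf x_k)+a\theta(\gamma)\tau_{\gamma t}(\mathbf z_{k+1})\ge a\theta(\gamma)\,\tau_{\gamma t}(\mathbf x_k).$$
Starting from $a=1$ and $t=m$, after $l-1$ steps we reach the lower bound in (4). Using Lemma 3.1(iii) instead keeps $t=m$ and yields (5).

Similarly, if $B_{k+1}\le b\,\tau_m(\mathbf x_{k+1})$ with $b\ge1$, then Lemma 3.1(i), (2) and $m\le n_{k+1}$ give
$$B_k\le\tau_{n_{k+1}}(\mathbf x_k)+b\kappa^2\tau_m(\mathbf z_{k+1})\le b\kappa^2\tau_m(\mathbf x_k).$$
This proves the upper bound. ∎

Letting $\gamma\downarrow K$, we obtain a limit on lossless compression.

**Corollary 3.1.** *If an EYS autoencoder has zero error, then $\operatorname{rk}(\mathbf u)\le K^{l-1}m$.*

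## 4. Optimality of the bounds

Throughout this section $\rho$ is a LeakyReLU. Multiplying it by a positive constant only rescales the hidden variables. Replacing $\rho(x)$ and $\mathbf u$ by $-\rho(-x)$ and $-\mathbf u$ only changes their signs. We may thus take
$$\rho(x)=x+s|x|.$$

### 4.1. How much EYS can lose

**Theorem 4.1.** *For all $s\in(0,1)$, $l\ge2$ and $m\ge1$, the supremum of $\operatorname{err}(\boldsymbol\Psi)/\tau_m(\mathbf u)$ over data with $\tau_m(\mathbf u)>0$ and their EYS autoencoders is at least $\frac m{m+1}\kappa^{2(l-1)}$.*

*Proof.* Let $n:=m+1$ and $0<\varepsilon<1/n$. Let $\mathbf z_1$ consist of $n$ independent, centered Bernoulli$(\varepsilon)$ variables, and set $\mathbf u:=(\mathbf z_1,0)$. Then $\tau_m(\mathbf u)=\varepsilon(1-\varepsilon)$.

On a two-valued variable $\rho$ acts affinely, here with slope $\sigma:=1+s-2s\varepsilon$. We can therefore take $n_1=\dots=n_{l-1}=n$ with canonical eigenvectors, obtaining $\mathbf x_j-\mathbb E\mathbf x_j=\sigma^j\mathbf z_1$ for $1\le j<l$. The last of these vectors is isotropic, so we may let $\mathbf V_l$ span the hyperplane orthogonal to $(1,\dots,1)$.

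The map from $\mathbf z_1$ to $\mathbf x_{l-1}-\mathbf b_l$ applies one increasing function $F$ to each component, and $F$ has slope $(1-s)^{l-1}$ on $(-\infty,-\varepsilon]$. The $i$th component is reconstructed as $F^{-1}(\sigma^{l-1}(z_{1,i}-\bar z))$, where $\bar z$ is the average of the components of $\mathbf z_1$. When exactly one Bernoulli variable equals one, each of the other $m$ components is off by $(\sigma/(1-s))^{l-1}(1/n-\varepsilon)$. Thus
$$\operatorname{err}(\boldsymbol\Psi)\ge n\varepsilon(1-\varepsilon)^m\,m\Big(\frac\sigma{1-s}\Big)^{2(l-1)}\Big(\frac1n-\varepsilon\Big)^2 .$$
Divide by $\varepsilon(1-\varepsilon)$ and let $\varepsilon\to0$. ∎

### 4.2. How much one layer can gain

By Corollary 3.1, one activation saves at most $(K-1)m=m/(s^{-2}-1)$ modes. A saving of $\lfloor m/\lceil s^{-2}\rceil\rfloor$ modes is possible for every prescribed spectrum.

**Theorem 4.2.** *Let $d:=\lceil s^{-2}\rceil$ and $M:=m+\lfloor m/d\rfloor$.*

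*(i) Let $n_0>M$ and $\lambda_1\ge\dots\ge\lambda_{n_0}\ge0$. There are data $\mathbf u$ with this spectrum and an EYS autoencoder with skeleton $(n_0,M,m,\dots,m)$ such that $\operatorname{err}(\boldsymbol\Psi)=\tau_M(\mathbf u)$.*

*(ii) At every depth $l\ge2$, the situation $\operatorname{err}(\boldsymbol\Psi)=0<\tau_m(\mathbf u)$ can occur if $m\ge s^{-2}$, and cannot occur if $m\le s^{-2}-1$.*

*Proof.* *(i)* We first construct a random vector $\mathbf w$ in $\mathbb R^{d+1}$ with centered, nonzero, uncorrelated components and $\sum_i\rho(w_i)=1$. Let
$$k:=\Big\lceil\frac{1-s}{2s^2}\Big\rceil,\qquad k':=\Big\lfloor\frac{1+s}{2s^2}\Big\rfloor+1 .$$
Then $k+k'<s^{-2}+2$, so $k+k'\le d+1$. For $t\ge1/s$, define $a,b>0$ by $a+b=t$ and $a-b=1-st$. Let $\mathbf v$ have $k$ entries $a/k$, $k'$ entries $-b/k'$, and zeros elsewhere. We have $\sum_i\rho(v_i)=1$ and
$$\sum_{i\ne j}v_iv_j=(1-st)^2-\frac{a^2}k-\frac{b^2}{k'} .$$
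This quadratic polynomial in $t$ is negative at $t=1/s$. Its leading coefficient is
$$s^2-\frac{(1-s)^2}{4k}-\frac{(1+s)^2}{4k'}>0 .$$
We fix a root $t>1/s$, for which $\sum_iv_i=1-st<0$.

The vector $\mathbf v':=(1/(1+s),0,\dots,0)$ also satisfies $\sum_i\rho(v_i')=1$ and $\sum_{i\ne j}v_i'v_j'=0$, but its entries have positive sum. Choose between $\mathbf v$ and $\mathbf v'$ at random so that the expected sum is zero, and then permute the entries uniformly. By exchangeability, the result is the desired $\mathbf w$.

Now concatenate $\lfloor m/d\rfloor$ independent copies of $\mathbf w$, which occupy at most $M$ coordinates, and fill the remaining coordinates with independent random signs. Obtain $\mathbf u$ by multiplying the $i$th coordinate by the nonnegative factor that makes its variance $\lambda_i$. Let $\mathbf V_1$ select the first $M$ coordinates. Since $\rho$ is positively homogeneous, each copy of $\mathbf w$ contributes at most $d$ to the rank of $\mathbf x_1$. Hence $\operatorname{rk}(\mathbf x_1)\le m$, and both bounds in Theorem 2.1 equal $\tau_M(\mathbf u)$.

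*(ii)* If $m\ge s^{-2}$, then $M>m$, and we apply (i) to a spectrum of rank $M$.

Suppose instead that $s^2(m+1)\le1$, and fix an EYS autoencoder. Each nonzero component $z$ of each $\mathbf z_j$ satisfies $\operatorname{Var}|z|<\|z\|^2$. There are finitely many such components, so (3) holds throughout the network with some $s'\in(0,s)$ in place of $s$. The proof of (5) then gives $\operatorname{err}(\boldsymbol\Psi)\ge c'\tau_m(\mathbf u)$ for some $c'>0$. ∎

### 4.3. How much depth can gain

The previous example cannot simply be repeated, because its output need not have the special law that the next layer would require. We now show that the gains can nevertheless be compounded. Define the *lossless compression ratio*
$$\mathcal C_l(s):=\sup\frac{\operatorname{rk}(\mathbf u)}{n_l},$$
where the supremum runs over all $\mathbf u$ taking finitely many values and all their EYS autoencoders of depth $l$ with zero error.

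**Theorem 4.3.** *There is an absolute constant $c_0>0$ such that the following hold for all $l\ge2$ and $s\in(0,1)$.*

*(i) For every prime power $q\equiv3\pmod4$ with $q\ge1+s^{-2}$,*
$$(1-1/q)^{-(l-1)}\le\mathcal C_l(s)\le(1-s^2)^{-(l-1)}=K^{l-1}.$$

*(ii) $\mathcal C_l(s)\ge(c_0K)^{l-1}$.*

*(iii) For every integer $j\ge1$, $\ \limsup_{s\downarrow2^{-j}}\mathcal C_l(s)/K^{l-1}=1$.*

*In particular, $\log\mathcal C_l(s)=(1+o(1))(l-1)\log K$ uniformly in $l$, both as $s\to0$ and as $s\to1$.*

The proof turns a function on a finite vector space into one compressing layer, and then combines copies of that layer as in a product code.

**Seeds.** Let $\mathbb F$ be a finite field with $f$ elements and let $\psi$ be a nontrivial additive character. For $g:\mathbb F^n\to\mathbb C$ we write $\hat g(\xi):=\sum_yg(y)\overline{\psi(\xi\cdot y)}$. A *line* is a one-dimensional subspace $\ell=\mathbb F\xi$. Under the uniform probability on $\mathbb F^n$, let $H_\ell$ be the space of centered real functions of $\xi\cdot y$, and let $\Pi_\ell$ be the orthogonal projector onto it. The complexification of $H_\ell$ is spanned by the characters with frequency in $\ell\setminus\{0\}$. Thus the spaces $H_\ell$ have dimension $f-1$ and are mutually orthogonal.

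A *seed* of size $N=f^n$ is a function $g:\mathbb F^n\to\mathbb R$ such that:

- $\hat g(0)=0$, and $|\hat g(\xi)|=1$ for all $\xi\neq0$;
- $|\widehat{\rho(g)}|$ is constant on $\ell\setminus\{0\}$ for each line $\ell$.

Its *density* $\delta$ is the fraction of nonzero frequencies at which $\widehat{\rho(g)}\ne0$.

**Lemma 4.1.** *Let $g$ be a seed of size $N$ and density $\delta$, and give $G:=\mathbb F\times\mathbb F\times\mathbb F^n$ the uniform probability. There are a set $I$ of lines of $G$, disjoint subsets $O,J\subseteq I$, weights $w_\ell>0$, and an orthonormal basis $\boldsymbol\zeta$ of $\bigoplus_{\ell\in I}H_\ell$ such that:*

*(i) $|O|\le\delta|I|$ and $|J|\le f|I|/(N-1)$;*

*(ii) $\mathcal B:=\bigoplus_{\ell\in J}H_\ell$ consists of all centered functions of the first two coordinates;*

*(iii) $\mathcal S[\rho(\boldsymbol\zeta)]=\sum_{\ell\in O}w_\ell\Pi_\ell+R$, where $R$ is positive semidefinite with range in $\mathcal B$.*

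*Proof.* Write points of $G$ as $(a,a',y)$ and frequencies as $(\alpha,\alpha',\xi)$. Let $J$ contain the $f+1$ lines with $\xi=0$. Let $I\setminus J$ contain the $f(N-1)/(f-1)$ lines spanned by vectors $(\alpha,0,\xi)$ with $\xi\ne0$. Let $O$ contain those among the latter for which $\widehat{\rho(g)}(\xi)\ne0$. Then (i) and (ii) hold. Moreover, $\mathcal A:=\bigoplus_{\ell\in I\setminus J}H_\ell$ is the space of functions of $(a,y)$ that are centered in $y$ for each $a$.

Fix a centered $\varphi:\mathbb F\to\mathbb R$ of unit norm. For $(c,v)\in\mathbb F\times\mathbb F^n$, define
$$\zeta_{c,v}(a,a',y):=\sqrt{fN}\,\mathbf 1_{a=c}\,g(y-v)+\sqrt{f/N}\,\mathbf 1_{a=c+1}\,\varphi(a').$$
Parseval's identity gives $\sum_yg(y-v)g(y-v')=\mathbf 1_{v=v'}-1/N$. Hence the first summands have inner products $\mathbf 1_{c=c'}(\mathbf 1_{v=v'}-1/N)$. The second summands have inner products $\mathbf 1_{c=c'}/N$, and the mixed products vanish. So the $fN$ functions $\zeta_{c,v}$ are orthonormal.

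By counting dimensions, they form a basis of $\mathcal A\oplus\operatorname{span}\{\mathbf 1_{a=c}\varphi(a')\}_{c\in\mathbb F}$. We complete them with elements of $\mathcal B$ to an orthonormal basis $\boldsymbol\zeta$ of $\mathcal A\oplus\mathcal B$. By (ii), the added elements remain in $\mathcal B$ after applying $\rho$ and centering.

Let $h_0$ be $\rho(g)$ minus its mean. The two summands of $\zeta_{c,v}$ have disjoint supports and $\rho$ is positively homogeneous, so
$$\rho(\zeta_{c,v})-\mathbb E\rho(\zeta_{c,v})=h_{c,v}+r_c,\qquad h_{c,v}:=\sqrt{fN}\,\mathbf 1_{a=c}\,h_0(y-v),$$
where $r_c\in\mathcal B$ does not depend on $v$. Since $\sum_vh_{c,v}=0$, the mixed terms in the snapshot operator cancel. This leaves
$$\mathcal S[\rho(\boldsymbol\zeta)]=\sum_{c,v}h_{c,v}\otimes h_{c,v}+R,$$
with $R$ as required. The displayed sum multiplies the character of frequency $(\alpha,\alpha',\xi)$ by $\mathbf 1_{\alpha'=0}|\hat h_0(\xi)|^2$. By the definition of a seed, this proves (iii). ∎

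**Proposition 4.1.** *If there is a seed of size $N$ and density $\delta$, then*
$$\mathcal C_l(s)\ge\Big(\delta^{l-1}+\frac{(l-1)f}{N-1}\Big)^{-1}.$$

*Proof.* Put $T:=l-1$. Our sample space is the tensor power $G^{\otimes T}$ over $\mathbb F$, with the uniform probability. For a tuple of lines $\boldsymbol\ell=(\ell_1,\dots,\ell_T)$, let $H_{\boldsymbol\ell}$ and $\Pi_{\boldsymbol\ell}$ refer to the line $\ell_1\otimes\dots\otimes\ell_T$. Distinct tuples give distinct lines, hence orthogonal spaces.

A *$j$-slot* is a choice of $\ell_1,\dots,\ell_{j-1}\in O$ and $\ell_{j+1},\dots,\ell_T\in I$. Fixing generators $\xi_i$ of these lines, we identify the slot with the linear map $\pi:G^{\otimes T}\to G$ defined by
$$\xi\cdot\pi(\omega)=(\xi_1\otimes\dots\otimes\xi_{j-1}\otimes\xi\otimes\xi_{j+1}\otimes\dots\otimes\xi_T)\cdot\omega\qquad\forall\xi\in G.$$
Its transpose is injective, so $\pi$ is onto and preserves the uniform probability. Composition with $\pi$ is thus an isometry that commutes with $\rho$ and with centering. It maps $H_{\ell_j}$ onto $H_{\boldsymbol\ell}$.

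Let $\mathcal B_\pi$ be the image of $\mathcal B$ under this isometry. By Lemma 4.1(ii), it is closed under $x\mapsto\rho(x)-\mathbb E\rho(x)$.

We say that an operator has *type $j$*, for $1\le j\le l$, if it equals
$$\sum_{\boldsymbol\ell\in O^{j-1}\times I^{T-j+1}}w_{\ell_1}\cdots w_{\ell_{j-1}}\Pi_{\boldsymbol\ell}\;+\;\sum_{i<j}\ \sum_{i\text{-slots }\pi}R_\pi,\tag{6}$$
where each $R_\pi$ is positive semidefinite with range in $\mathcal B_\pi$. All the spaces $H_{\boldsymbol\ell}$ and $\mathcal B_\pi$ in (6) are mutually orthogonal. Indeed, for an $i$-slot $\pi$, a tuple contributing to $\mathcal B_\pi$ has its first entry outside $O$ at position $i$. Such a tuple determines both $i$ and $\pi$, and it does not occur in the first sum.

Given an operator $S_j$ of type $j\le T$, let $\mathbf z_j$ list the following functions in order of nonincreasing norm:

- the components of $(w_{\ell_1}\cdots w_{\ell_{j-1}})^{1/2}\,\boldsymbol\zeta\circ\pi$, for every $j$-slot $\pi$;
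- the functions $\sqrt\mu\,\phi$, where $\phi$ runs over orthonormal eigenfunctions of each $R_\pi$ in (6) with eigenvalue $\mu>0$.

These functions are centered, nonzero and orthogonal, and $\mathcal S[\mathbf z_j]=S_j$. Now apply $\rho$. By homogeneity and Lemma 4.1(iii), the first group produces the first sum of type $j+1$, together with one new operator $R_\pi$ for each $j$-slot. After centering, each function of the second group stays in its space $\mathcal B_\pi$. Therefore $S_{j+1}:=\mathcal S[\rho(\mathbf z_j)]$ has type $j+1$.

Start from the unique operator $S_1$ of type 1, iterate, and obtain $\mathbf z_l$ by diagonalizing $S_l$. Set $\mathbf u:=(\mathbf z_1,0)$ and let $n_j$ be the length of $\mathbf z_j$. Then $n_{j+1}=\operatorname{rk}(\rho(\mathbf z_j))$ lies between $1$ and $n_j$. By Lemma 2.1, the vectors $\mathbf z_j$ are those of an EYS autoencoder that discards no nonzero eigenvalue. Its error vanishes by Theorem 2.1. Finally,
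$$\operatorname{rk}(\mathbf u)=(f-1)|I|^T,\qquad n_l\le(f-1)\big(|O|^T+T|J|\,|I|^{T-1}\big),$$
and Lemma 4.1(i) concludes the proof. ∎

It remains to find large seeds of small density. We do so in Appendix A, which completes the proof of Theorem 4.3.

## 5. From theory to practice

**Rates.** Fix the activation, the depth and some $\gamma>K$. If the POD error behaves like $t^{-p}$ for $m\le t\le\gamma^{l-1}m$, then (4) shows that the EYS error behaves like $m^{-p}$, whatever the hidden widths. At fixed depth, the initialization neither improves nor spoils an algebraic POD rate.

**The architectures of [1].** The experiments in [1] use sharpness $0.5$ and $3$, for which $K=25/24$ and $K=25/16$, respectively. In the first case $s=1/5$, so (5) applies to every $m\le23$. For the three-level skeletons in [1, Table 2], with either activation used there, the initial training error at sharpness $0.5$ obeys the following bounds.

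| Test case | $m$ | Lower bound on $\operatorname{err}/\tau_m$ | Upper bound on $\operatorname{err}/\tau_m$ |
|---|---|---|---|
| PGA | 3 | $1/16$ | $81/16$ |
| ROD | 5 | $1/31$ | $81/16$ |
| ELS | 8 | $1/81$ | $81/16$ |

For the LeakyReLU of this sharpness, Theorem 4.2 gives an exact threshold: EYS can be lossless on data for which POD is not if and only if $m\ge25$.

**The role of training.** These limitations come from the initialization, since the architecture itself can do better. Let $\rho$ be a LeakyReLU, let $t$ be uniform on $[0,r+1]$, and put
$$\mathbf u:=\big(\rho^{-1}(t-1),\dots,\rho^{-1}(t-r),0\big).$$
The first $r$ components have kinks at distinct points, so $\operatorname{rk}(\mathbf u)=r$. A first layer with $n_1=r$, canonical weights and zero bias maps the data into a straight line. The second layer can align that line with the first axis, which all later layers retain. The optimal orthogonal autoencoder thus has zero error for every $m$. In contrast, every EYS autoencoder has positive error once $r>K^{l-1}m$. The greedy procedure therefore has no finite approximation ratio within its own class.

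## Conclusions

We have bounded the error of the EYS initialization from both sides in terms of the spectrum of the data. Up to explicit constants, each additional layer multiplies the effective number of POD modes by at most a factor arbitrarily close to the Kantorovich constant $K$. It multiplies the worst-case error by at most $\kappa^2$. For LeakyReLU, both exponential effects actually occur.

Some questions remain open. We have not determined $\mathcal C_l(s)$ exactly at a fixed $s$, and we do not claim that the prefactors $\theta(\gamma)$ and $\theta_m$ are optimal. Theorem 3.1 holds for every choice of eigenvectors, but the examples use particular choices. Theorem 4.2 only needs suitable signs when the spectrum is simple, whereas Theorems 4.1 and 4.3 select bases in multiple eigenspaces. It would be interesting to obtain the same growth with simple spectra at every layer, or with a latent dimension that does not grow with the depth.

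## Appendix A. Technical proofs

We first show how to produce seeds of arbitrarily large size.

**Lemma A.1.** *Let $g_0:\mathbb F^n\to\mathbb R$ satisfy $\hat g_0(0)=-1$ and $|\hat g_0|\equiv1$. Let $N=f^{n+k}$ with $k\ge0$, and put $\varepsilon:=1/N$ and $h:=\rho(g_0+\varepsilon)-\rho(\varepsilon)$. Then*
$$\hat h(0)=-1+s\Big(\sum_y|g_0(y)+\varepsilon|-f^n\varepsilon\Big).\tag{7}$$
*Suppose that $|\hat h|$ is constant on $\ell\setminus\{0\}$ for each line $\ell$, and that $\hat h$ is nonzero at no more than $\delta_0f^n$ points. Then there is a seed of size $N$ and density at most $\delta_0N/(N-1)$.*

*Proof.* Identity (7) follows from $\sum_yg_0(y)=-1$. On $\mathbb F^k\times\mathbb F^n$, define $g(x,y):=\mathbf 1_{x=0}\,g_0(y)+\varepsilon$. Then $\hat g(0)=0$ and $\rho(g)=\rho(\varepsilon)+\mathbf 1_{x=0}\,h(y)$. At every frequency $(\xi',\xi)\ne0$, the transforms of $g$ and $\rho(g)$ are $\hat g_0(\xi)$ and $\hat h(\xi)$, respectively. Hence $g$ is the required seed. ∎

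Suppose that, for fixed $\mathbb F$, $n$ and $\delta_0$, such a $g_0$ exists for every small $\varepsilon$. It may depend on $\varepsilon$. Letting $N\to\infty$ in Proposition 4.1 then gives
$$\mathcal C_l(s)\ge\delta_0^{-(l-1)}.\tag{8}$$

*Proof of Theorem 4.3(i).* The upper bound is Corollary 3.1. For the lower bound, take $\mathbb F=\mathbb F_q$ and $n=1$. Let $\chi$ be the quadratic character, with $\chi(0)=0$. It is odd because $q\equiv3\pmod4$, so $\hat\chi$ is purely imaginary. Also $\hat\chi(0)=0$, and the Gauss sum $\hat\chi(\xi)$ has modulus $\sqrt q$ for $\xi\ne0$ [16, Chapter 5]. Consequently, for every real $\vartheta$, the function
$$g_0:=-\frac1q-\cos\vartheta\,\Big(\mathbf 1_{\{0\}}-\frac1q\Big)+\sin\vartheta\,\frac\chi{\sqrt q}$$
satisfies $\hat g_0(0)=-1$ and $|\hat g_0|\equiv1$.

At $\vartheta=0$ we have $\sum|g_0|=1<1/s$. In general,
$$\sum|g_0|\ge\sum g_0\,(\chi-\mathbf 1_{\{0\}})=\frac1q+(q-1)\Big(\frac{\cos\vartheta}q+\frac{\sin\vartheta}{\sqrt q}\Big).$$
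The maximum of the right-hand side over $\vartheta$ is
$$\frac1q+\sqrt{q-1}\,\sqrt{1-q^{-2}}>\sqrt{q-1}\ge\frac1s .$$
By (7) and the intermediate value theorem, for every small $\varepsilon$ some $\vartheta$ gives $\hat h(0)=0$.

The function $h$ is invariant under multiplication of its argument by nonzero squares, and hence so is $\hat h$. Since $h$ is real, $|\hat h|$ is also even. As $-1$ is not a square, $|\hat h|$ is constant away from zero. Thus (8) holds with $\delta_0=1-1/q$. ∎

*Proof of Theorem 4.3(ii).* Since $\mathcal C_l(s)\ge1$, it suffices to treat $s$ close to $1$. Let $Q$ be a large power of $3$, and regard $\mathbb F_Q^3$ as a vector space over $\mathbb F=\mathbb F_3$. A line has only the two nonzero points $\pm\xi$, so the invariance condition on $|\hat h|$ is automatic. We write characters as $y\mapsto\psi_Q(\xi\cdot y)$, where $\psi_Q$ is a nontrivial additive character of $\mathbb F_Q$. Its values are cube roots of unity.

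Let $\Gamma$ be the function whose transform is the indicator of $E:=\{(\xi_1,\xi_2,\xi_1\xi_2)\}$. Summing first over $\xi_2$, we find
$$\Gamma(y)=\begin{cases}Q^{-2}\psi_Q(-y_1y_2/y_3),&y_3\ne0,\\ Q^{-1}\mathbf 1_{y=0},&y_3=0.\end{cases}$$
The function
$$\Gamma':=\Gamma-Q^{-2}(\mathbf 1_{y_1=0}+\mathbf 1_{y_2=0})+Q^{-3}$$
has as its transform the indicator of $E':=\{\xi\in E:\xi_1\xi_2\ne0\}$. This set is disjoint from $-E'$. Put
$$g_0:=-\mathbf 1_{\{0\}}+2\operatorname{Re}(\alpha\Gamma'),\qquad\alpha:=1-e^{i\vartheta}.$$
Then $\hat g_0=-e^{\pm i\vartheta}$ on $\pm E'$ and $\hat g_0=-1$ elsewhere, as Lemma A.1 requires. We take $\varepsilon\le Q^{-3}$.

On the set $y_1y_2y_3\neq0$ we have $h=Q^{-2}H(\omega)$, where $\omega:=\psi_Q(-y_1y_2/y_3)$ and
$$H(\omega):=\rho\big(2\operatorname{Re}(\alpha\omega)+2Q^{-1}\operatorname{Re}\alpha+Q^2\varepsilon\big)-\rho(Q^2\varepsilon).$$
Being a real function on the cube roots of unity, $H$ equals a constant plus $2\operatorname{Re}(\beta\omega)$, with $\beta:=\frac13\sum_{\omega^3=1}H(\omega)\bar\omega$. So
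$$D:=h-2\operatorname{Re}(\beta\Gamma)$$
is constant on that set. Outside it, $\Gamma$ and $g_0$ depend only on which coordinates vanish. Hence $D$ is a linear combination of the eight products formed from $\mathbf 1_{y_1=0},\mathbf 1_{y_2=0},\mathbf 1_{y_3=0}$. The coefficient of the triple product is
$$\Delta(\vartheta)=\sum_{y\in\{0,1\}^3}(-1)^{\#\{i\,:\,y_i=1\}}D(y).$$
The other seven products have transforms supported in $\{\xi_1\xi_2\xi_3=0\}$. If $\Delta(\vartheta)=0$, then $\hat h$ is supported in the union of this set with $E$ and $-E$, which has at most $5Q^2$ points. In that case we may take $\delta_0=5/Q$.

We now find a zero of the continuous function $\Delta$. At $\vartheta=0$ we have $\alpha=\beta=0$, so $\Delta(0)=\rho(\varepsilon-1)-\rho(\varepsilon)<0$.

For any $\vartheta$, the inequality $g_0(0)\ge-1$ gives $h(0)\ge-(1-s)-2\varepsilon$. Away from the origin, $\Gamma$, $g_0$ and $h$ are $O(Q^{-2})$, while $\beta=O(1)$, all with absolute constants. Therefore
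$$\Delta(\vartheta)\ge-(1-s)-\frac{2\operatorname{Re}\beta}Q-O(Q^{-2}).$$
Take $\vartheta=\pi/6$. As $s\to1$ and $Q\to\infty$, the function $H(\omega)$ tends to $4(\operatorname{Re}(\alpha\omega))_+$, uniformly in $\varepsilon\le Q^{-3}$. At $\omega=1,e^{2\pi i/3},e^{-2\pi i/3}$, the values of $\operatorname{Re}(\alpha\omega)$ are $1-\frac{\sqrt3}2$, $\frac{\sqrt3-1}2$ and $-\frac12$. Hence
$$\operatorname{Re}\beta\to\frac{5-3\sqrt3}3<-\frac1{20}.$$
It follows that $\Delta(\pi/6)\ge-(1-s)+1/(20Q)$ when $Q$ is large and $s$ is close to $1$.

Choose $Q$ as the largest power of $3$ strictly below $1/(20(1-s))$. Then $\Delta$ changes sign for every $\varepsilon\le Q^{-3}$. Moreover $Q\ge K/60$, because $K\le1/(1-s)$. By (8), $\mathcal C_l(s)\ge(K/300)^{l-1}$ for all $s$ sufficiently close to $1$. ∎

*Proof of Theorem 4.3(iii) and of the last assertion.* On $\mathbb F_2^j\times\mathbb F_2^j$, let $g_0(y,y'):=-2^{-j}(-1)^{y\cdot y'}$. Its transform is $-(-1)^{\xi\cdot\xi'}$, and the invariance condition is empty over $\mathbb F_2$. For small $\varepsilon$ we have $\sum|g_0+\varepsilon|=2^j(1-\varepsilon)$. By (7), $\hat h(0)$ vanishes at
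$$s=s_\varepsilon:=\big(2^j-(2^j+4^j)\varepsilon\big)^{-1},$$
and $s_\varepsilon\downarrow2^{-j}$ as $\varepsilon\to0$. Lemma A.1 and Proposition 4.1, with $\delta_0=1-4^{-j}$, give
$$\liminf_{N\to\infty}\mathcal C_l(s_{1/N})\ge(1-4^{-j})^{-(l-1)}.$$
Together with Corollary 3.1, this proves (iii).

The last assertion follows from (ii) as $s\to1$. As $s\to0$ it follows from (i), since the prime number theorem in arithmetic progressions provides an admissible prime $q=(1+o(1))s^{-2}$. ∎
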